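# From Finite Convergence to Tight Search Bounds in Optimizing Wildfire Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many wildfires burn at once, crew assignments must be re-optimized often, so an exact method should come with a bound on its effort. Boussioux et al. (2026) proved that their two-sided branch-and-price-and-cut algorithm solves the problem with $G$ fires, $J$ crews and $T$ periods in finitely many iterations. We show that it explores $G^{\Theta(JT)}$ nodes in the worst case, and that no disjunctions or cuts on demands and assignments get below $(1+J/G)^{\Omega(GT)}$. We give an exact algorithm for the same model, with the same pricing problems, that also branches on states and splits the problem recursively. With at most $S$ states per fire, it explores $2^{O(\kappa\log(2GJT))}$ nodes, where $\kappa=\min\{G\log S+J,\,GT,\,JT\}$. The Exponential Time Hypothesis (ETH) rules out time $2^{o(\kappa)}$. With $n$ fires, $n$ crews and networks of polynomial size, the exponent falls from $\Theta(nT\log n)$ to $O(n\min\{T,\log n\})$, which is optimal up to a constant factor under ETH.

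## 1. Introduction

During a severe fire season, a small pool of crews must serve many distant fires, and each day's assignments change what the fires need later. Boussioux, Jacquillat, Reger and Wachspress (2026), hereafter BJRW, model this problem with arbitrary fire dynamics and solve it by two-sided branch-and-price-and-cut. Their main guarantee (their Theorem 3) is that the algorithm reaches an optimal solution after finitely many iterations.

That guarantee does not say how many iterations are needed, or whether another search could need far fewer. Two features of the problem govern the answer:

- *Fires have memory.* Many suppression histories lead to the same fire state. Branching on demands explores these histories separately.
- *Fires see only head counts.* Many crew assignments provide the same supply. Branching on individual crews explores these assignments separately.

Our first contribution is an exact algorithm with an explicit convergence bound, under no additional assumption (Theorem 1). It runs in polynomial time whenever any two of $G$, $J$ and $T$ are fixed. A variant uses polynomial memory and loses at most a logarithmic factor in the exponent.

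Our second contribution determines the worst case of the BJRW algorithm, which is $G^{\Theta(JT)}$ nodes (Theorem 2). The lower bound holds for every variable selection rule and with every valid single-period cut of their robust family. It persists if we only ask to close a constant fraction of the root gap.

Our third contribution shows that stronger cuts or disjunctions in the same variables cannot remove the exponential dependence on the horizon (Theorem 3). With just two fires and one crew, every such method needs $2^{\Omega(T)}$ nodes on instances that our algorithm solves in polynomial time.

Our fourth contribution shows that, under ETH, no algorithm improves our exponent by more than a logarithmic factor (Theorem 4). When fires and crews are comparable in number and the state spaces are not small, the exponent is optimal up to a constant.

## 2. Literature Review

**Optimizing wildfire suppression.** The closest work is BJRW, from which we take the model, the column generation scheme and the cuts. Delazeri and Ritt (2026) prove NP-completeness results for a different problem, in which resources delay one fire on a landscape graph. We know of no earlier worst-case analysis of the BJRW model.

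**Exact decomposition.** Our upper bound adapts established ideas.

- Fixing a separator and solving the two sides independently is the principle of recursive conditioning (Darwiche 2001) and AND/OR branch-and-bound (Marinescu and Dechter 2010).
- Our two bisections follow Savitch (1970) and Gurevich and Shelah (1987).
- Gélinas et al. (1995) branch on resource variables within column generation. Yıldız et al. (2022) branch on how blocks share linking constraints.

With unlimited memory, dynamic programming over our separators attains an exponent of the same order. Theorem 1 obtains that exponent within two-sided branch-and-price, where relaxations prune the search, and nearly obtains it in polynomial memory.

General algorithms for block-structured integer programs (Cslovjecsek et al. 2021, Jansen et al. 2026) have exponents at least linear in the number of linking constraints, here $GT$. Cifuentes et al. (2024) and Angulo and Dey (2026) close the duality gap of tree-structured programs, using constraint families that are exponential in the number of shared variables. In the balanced regime of the abstract, our exponent stops growing with $T$ once $T$ exceeds $\log n$.

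**Lower bounds on branching trees.** Theorem 2 builds on the parity obstruction of Jeroslow (1974), the repetition of independent gadgets as in Basu et al. (2020), and adversary arguments in the style of Pudlák and Impagliazzo (2000). Dadush and Tiwari (2020), Dey et al. (2021) and Gläser and Pfetsch (2023) treat general disjunctions. The closest precedent for Theorem 3 is Dey and Shah (2021), whose midpoint argument for lot-sizing we adapt. Our instances must also withstand exact pricing and unlimited cuts, and they give bounds in all three dimensions $G,J,T$.

## 3. Optimization Model Formulation

### 3.1. Time-expanded networks

Let $\mathcal G$ be the set of fires, $\mathcal J$ the set of crews, and $\mathcal T=\{1,\dots,T\}$ the set of periods. Period $t$ runs from time $t$ to time $t+1$.

Each fire has a *time-state network* with at most $S\ge2$ states at each time. An arc joins $(s,t)$ to $(s',t+1)$ if some number of crews in $\{0,\dots,J\}$ produces that transition. The least such number is the demand of the arc. A *plan* $q\in\mathcal Q_g$ is a path from the initial state to time $T+1$. It has cost $d_q$ and demand $B_{qt}$ in period $t$.

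Each crew has a *time-space-rest network* with at most $L=2(G+1)T+1$ nodes. Its arcs move forward in time. They represent travel, one period of work at a fire in the crew's jurisdiction, or waiting or resting at base. A *route* $p\in\mathcal P_j$ is a path from the initial node to time $T+1$. It has cost $c_p$, and $A_{pgt}\in\{0,1\}$ indicates that it uses a working arc at fire $g$ in period $t$.

Path costs are sums of rational arc costs, and there are no parallel arcs. We write $N$ for the encoding length of the instance and $\log$ for the base-2 logarithm.

### 3.2. Two-sided set partitioning formulation

The BJRW problem is

$$
\begin{aligned}
\min\ &\sum_{j\in\mathcal J}\sum_{p\in\mathcal P_j}c_pz_p+\sum_{g\in\mathcal G}\sum_{q\in\mathcal Q_g}d_qy_q\\
\text{s.t. }&\sum_{q\in\mathcal Q_g}y_q=1\ \ \forall g,\qquad \sum_{p\in\mathcal P_j}z_p=1\ \ \forall j,\\
&\sum_{j\in\mathcal J}\sum_{p\in\mathcal P_j}A_{pgt}z_p\ge\sum_{q\in\mathcal Q_g}B_{qt}y_q\ \ \forall g,t,\qquad y,z\text{ binary}.
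\end{aligned}\tag{1}
$$

Let $\mathrm{OPT}$ be its value and $\mathrm{LP}$ the value of its linear relaxation. The *natural variables* are

$$u_{gtd}=\sum_{q\in\mathcal Q_g}\mathbf 1[B_{qt}=d]\,y_q,\qquad a_{jgt}=\sum_{p\in\mathcal P_j}A_{pgt}z_p .$$

The BJRW algorithm solves each relaxation by column generation, with one shortest-path pricing problem per fire and per crew. Each of its cuts, including the augmented GUB (A-GUB) cuts, is a valid inequality in the natural variables of one period. It branches on disjunctions

$$\Big(\sum_{d'>d}u_{gtd'}=0\Big)\vee\Big(\sum_{d'>d}u_{gtd'}=1\Big)\qquad\text{or}\qquad(a_{jgt}=0)\vee(a_{jgt}=1),\tag{2}$$

where $0\le d<J$. The chosen disjunction is always violated by the current relaxed solution.

## 4. Two-Sided Branch-and-Price-and-Cut with Bisection

The algorithm branches on a small vector, called the *interface*. Once the interface is fixed, the problem splits into two independent *parts*, which are solved recursively.

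### 4.1. Interfaces

We first make every network layered. For each crew node, add a transit copy at every earlier time. Replace each arc spanning several periods by a path through the transit copies of its head, and charge its cost to the first arc of that path. Then give every network a sink at time $T+2$, reached at no cost and with no demand from all nodes at time $T+1$.

This preserves plans, routes and costs, and creates no parallel arcs. Each crew layer has at most $L$ nodes. We number the nodes within each layer, for instance by burned area.

**Time bisection.** The subproblem $\mathrm{Window}(s,t,\sigma,\sigma')$ is Problem (1) on periods $s,\dots,t-1$. The vectors $\sigma$ and $\sigma'$ prescribe the node of every fire and crew at times $s$ and $t$. The full problem is the window from the initial nodes to the sinks.

A window is *atomic* if $t=s+1$. Otherwise, its interface is the vector $\xi$ of nodes visited at time $h=\lfloor(s+t)/2\rfloor$, and every such vector is *admissible*. Its parts are $\mathrm{Window}(s,h,\sigma,\xi)$ and $\mathrm{Window}(h,t,\xi,\sigma')$.

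**Crew bisection.** Define

$$\mathcal D(k)=\Big\{X\in\mathbb Z_+^{\mathcal G\times\mathcal T}:\sum_gX_{gt}\le k\ \ \forall t\Big\},\qquad|\mathcal D(k)|=\binom{G+k}{k}^T.$$

The subproblem $\mathrm{Cover}(I,B)$ seeks the cheapest routes for the crews in $I$ whose total supply is at least $B$. The subproblem $\mathrm{Fires}(B)$ seeks the cheapest plans whose demands equal $B$. The atomic subproblems are $\mathrm{Fires}(B)$ and those $\mathrm{Cover}(I,B)$ with $|I|=1$.

- The interface of Problem (1) is the demand vector $B$, with admissible set $\mathcal D(J)$. Its parts are $\mathrm{Fires}(B)$ and $\mathrm{Cover}(\mathcal J,B)$.
- For $|I|\ge2$, let $I_1$ hold the first $\lfloor|I|/2\rfloor$ crews of $I$. The interface of $\mathrm{Cover}(I,B)$ is the supply $X$ of $I_1$, with admissible set $\mathcal D(|I_1|)$. Its parts are $\mathrm{Cover}(I_1,X)$ and $\mathrm{Cover}(I\setminus I_1,(B-X)^+)$.

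**Lemma 1.** *Atomic subproblems are solvable in polynomial time. For every other subproblem:*

*(a) for each admissible interface value, any solutions of the two parts combine into a solution, and their costs add;*

*(b) every solution has an admissible interface value and arises from (a) at that value.*

### 4.2. Branching on the interface

A search node is a box of integer bounds on the interface. We always shrink it to the smallest box containing its admissible points. For $\mathcal D(k)$, this means capping each upper bound at $\ell_{gt}+k-\sum_{g'}\ell_{g't}$, where $\ell$ is the vector of lower bounds.

To branch, we divide the range of one unfixed coordinate into two nonempty intervals. Because the box is minimal, both children contain admissible points. Any choice of coordinate and division is allowed.

**Proposition 1.** *At every node, the pricing problems are shortest-path problems for one fire or one crew. The relaxation can be solved in time polynomial in $N$.*

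### 4.3. Full algorithm

**Algorithm 1.** $\mathrm{Solve}(\Pi)$.

**Initialization.** If $\Pi$ is atomic or cached, return its answer. Otherwise, set $\mathrm{UB}=\infty$ and open the box of all admissible values. While an open node remains, select one depth-first and apply Steps 1–4.

- **Step 1 (relaxation).** Solve the relaxation of $\Pi$ within the box. Optionally, spend polynomial time adding valid cuts in the natural variables, such as A-GUB cuts.
- **Step 2 (pruning).** If the solution is integral, update the incumbent and $\mathrm{UB}$. If the relaxation is infeasible or its value is at least $\mathrm{UB}$, close the node and skip Steps 3–4.
- **Step 3 (branching).** If the box is not a single point, replace the node by two children and skip Step 4.
- **Step 4 (splitting).** Call $\mathrm{Solve}$ on both parts. If both are feasible, combine their solutions and update the incumbent and $\mathrm{UB}$. Close the node.

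**Termination.** Return the incumbent, or report infeasibility if there is none. If caching is on, store the answer.

We count the nodes of all recursive calls, and count each atomic or cached call as one node. Let

$$W_{\rm time}=S^GL^J,\qquad W_{\rm crew}=\binom{G+J}{J}^T .$$

**Theorem 1.** *Algorithm 1 returns an optimal solution of Problem (1), or correctly reports infeasibility, using time polynomial in $N$ per node.*

*(i) With caching, it explores at most $4T\,W_{\rm time}^3$ nodes under time bisection, and at most $4J\,W_{\rm crew}^2$ nodes under crew bisection.*

*(ii) Without caching, it uses memory polynomial in $N$. The two bounds become $(4W_{\rm time})^{\lceil\log(T+1)\rceil}$ and $W_{\rm crew}^{O(\log(2+J/G))}$.*

Since $\binom{G+J}{J}\le(G+J)^{\min\{G,J\}}$, the better bisection in (i) explores

$$2^{O(\kappa\log(2GJT))}\text{ nodes},\qquad\text{where }\kappa=\min\{G\log S+J,\ GT,\ JT\}.\tag{3}$$

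Moreover, $W_{\rm time}$ is polynomial for fixed $(G,J)$, and $W_{\rm crew}$ is polynomial for fixed $(G,T)$ or fixed $(J,T)$. Fixing any two dimensions therefore gives a polynomial-time algorithm.

**Remark 1.** One can alternate nodes of Algorithm 1 with nodes of the BJRW algorithm and stop when either finishes. On every instance, this explores at most twice as many nodes as the better of the two.

## 5. Worst-Case Results

**Definition 1.** A branching tree is *natural* if all its branching constraints and cuts are linear in the natural variables, and every feasible solution satisfies the constraints of some leaf. A natural tree is *elementary* if both of the following hold:

- It branches only on disjunctions (2).
- Each cut involves one period $t$, and is valid for all feasible solutions that satisfy the node's branching constraints of period $t$.

A tree *closes a fraction $\varepsilon$ of the gap* if the relaxation at every leaf has value at least $\mathrm{LP}+\varepsilon(\mathrm{OPT}-\mathrm{LP})$. Infeasible leaves have value $+\infty$.

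At termination, the BJRW algorithm has built an elementary tree that closes the whole gap. Its dual stabilization only relaxes the master problem, and its heuristic only supplies upper bounds, so neither affects the lower bounds below.

### 5.1. Scalability of the BJRW algorithm

**Theorem 2.** *(i) The BJRW algorithm explores at most $1+4JGT(eG)^{2JT}$ nodes.*

*(ii) For all $G\ge18$, $J\ge15$ and $T\ge9$, there is an instance with $S=2$ such that, for all $\varepsilon\in(0,1]$, every elementary tree that closes a fraction $\varepsilon$ of the gap has at least*

$$\big(\lfloor G/6\rfloor/e\big)^{\varepsilon J\lfloor T/9\rfloor/30}$$

*leaves. In this range, the worst case of the BJRW algorithm is therefore $G^{\Theta(JT)}$ nodes.*

In this instance, the fractional solution looks like a mixture of feasible solutions in every single period, so no single-period cut removes it. For fixed $G$ and $T$, the BJRW algorithm needs $2^{\Omega(J)}$ nodes, whereas Algorithm 1 is polynomial.

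### 5.2. Limits of stronger cuts and disjunctions

Natural trees allow general split disjunctions, multiway branching, and local cuts that span all periods.

**Theorem 3.** *Let $G\ge2$, $J\ge1$ and $T\ge4$. Set $m=\min\{\lfloor G/2\rfloor,J\}$, $r=\lfloor J/m\rfloor$ and $M=(r+1)^{\lfloor T/2\rfloor-1}$. There is an instance with $S=r+1$ and zero crew costs on which every natural tree that closes the whole gap has at least*

$$M^m=(1+J/G)^{\Omega(GT)}$$

*leaves. Closing a fraction $\varepsilon$ of the gap requires at least $(M^\varepsilon/2)^m$ leaves.*

The instance is also deferral-proof in the sense of BJRW: moving part of a plan's demand to an earlier period never raises its cost.

*Example with $G=2$ and $J=1$.* One crew divides its shifts between two fires. The first fire pays a penalty if it receives an even number of shifts. The second pays if it misses an odd number. Exactly one fire pays. However, the midpoint of two distinct even schedules is also the midpoint of two odd schedules. At that point the relaxation uses the odd pair for the first fire and the even pair for the second, and pays no penalty. So every even schedule needs its own leaf. Algorithm 1 instead branches on the parity itself, which is the fire's state.

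### 5.3. Optimality of the exponent

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Theorem 4.** *Let $G\ge8$, $J\ge1$, $T\ge10$ and $S\ge2$ be polynomially bounded functions of an integer $\nu$, computable in time polynomial in $\nu$, with $\kappa=\Theta(\nu)$. Under ETH, no algorithm solves all instances of Problem (1) with these dimensions in time $2^{o(\kappa)}$.*

The exponent in (3) is thus optimal up to a logarithmic factor. If $J=\Theta(G)$ and $L\le S^{O(1)}$, then $\log W_{\rm time}=O(G\log S)$ and $\log W_{\rm crew}\le(G+J)T$. Algorithm 1 then explores $2^{O(\kappa)}$ nodes, and the logarithmic factor disappears. Table 1 summarizes this regime.

**Table 1.** Logarithm of the worst-case effort for $G=J=n$, $\ n\le S\le n^{O(1)}$ and $10\le T\le n^{O(1)}$.

| Method | Exponent | Result |
|---|---|---|
| BJRW algorithm | $\Theta(nT\log n)$ | Theorem 2 |
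| Any natural tree | $\Omega(nT)$ | Theorem 3 |
| Algorithm 1, polynomial memory | $O(n\min\{T,\log n\log T\})$ | Theorem 1(ii) |
| Algorithm 1, caching | $O(n\min\{T,\log n\})$ | Theorem 1(i) |
| Any algorithm, under ETH | not $o(n\min\{T,\log n\})$ | Theorem 4 |

## 6. Conclusion

This paper replaced the finite convergence guarantee for two-sided branch-and-price-and-cut with explicit bounds. The original search needs $G^{\Theta(JT)}$ nodes in the worst case, and every natural tree remains exponential in the horizon. Branching on interfaces and splitting achieves an exponent that is optimal under ETH, up to a logarithm in general and up to a constant in the balanced regime.

These are worst-case results on synthetic instances, and we have not tested Algorithm 1 on wildfire data. Theorems 2 and 4 use crew costs, which the BJRW model allows but their experiments set to zero; Theorem 3 does not use them. It remains open to close the logarithmic gap in unbalanced regimes, and to identify properties of learned fire models that guarantee small trees.

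# Electronic Companion

## EC.1. Proofs from Section 4

### EC.1.1. Proof of Lemma 1

*Atomic subproblems.* An atomic window has at most one arc per fire and per crew, so we check a single candidate. For $\mathrm{Fires}(B)$, we delete the arcs with the wrong demand and compute shortest paths.

For one crew, $\mathrm{Cover}(I,B)$ is infeasible if $\sum_gB_{gt}>1$ for some $t$. Otherwise, whenever $B_{gt}=1$, we keep only the arcs of period $t$ that work on $g$. We then compute a shortest path.

*Windows.* Every path visits exactly one node at time $h$, and is the concatenation of two paths that meet there. Each linking constraint involves one period, and costs add over arcs. This gives (a) and (b).

*Problem (1) under crew bisection.* A crew works on at most one fire per period. Summing the linking constraints over the fires therefore shows that $B\in\mathcal D(J)$. Given $B$, the only constraint on the routes is that their supply be at least $B$.

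*Cover subproblems.* Claim (a) follows from $X+(B-X)^+\ge B$. For (b), the supply $X$ of $I_1$ lies in $\mathcal D(|I_1|)$. The supply of the other crews is nonnegative and at least $B-X$, hence at least $(B-X)^+$. ∎

### EC.1.2. Proof of Proposition 1

We impose a bound on a node index or a demand by deleting nodes or arcs. A bound on a supply $X_{gt}=\sum_{j\in I_1}a_{jgt}$ is a row that is linear in the natural variables, and so is every optional cut. Each natural variable is a sum of arc flows in one network. The dual prices of these rows therefore change only arc costs in the pricing problems.

Unit flows in an acyclic network are exactly the convex combinations of paths. The relaxation is thus equivalent to an arc-flow linear program of polynomial size. We may solve this program directly whenever column generation exceeds a polynomial time budget. ∎

### EC.1.3. Proof of Theorem 1

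*Size of one search.* Suppose a subproblem has at most $w$ admissible values. The leaves of its search are disjoint boxes, and each contains an admissible value. There are therefore at most $w$ leaves and $2w-1$ nodes. Each leaf makes at most two recursive calls. The parts have fewer periods, or fewer fires and crews, so the recursion terminates.

*Exactness.* We use induction from the atomic subproblems. By Lemma 1(a), every incumbent is feasible. Now take any solution, of cost $c$. By Lemma 1(b), its interface value lies in the box of some leaf, so the solution is feasible for that leaf's relaxation.

- If the leaf is closed in Step 2, then $\mathrm{UB}\le c$.
- If it is closed in Step 4, then both parts are feasible by Lemma 1(b), and their optimal values sum to at most $c$. By induction, $\mathrm{UB}\le c$ again.

The final incumbent is therefore optimal. The time per node follows from Lemma 1 and Proposition 1, with the cache stored in a trie.

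*Part (i).* Each non-atomic subproblem is searched at most once. Together with its atomic and cached calls, it accounts for at most $4w$ nodes.

Bisecting $T+1$ periods produces $T$ non-atomic intervals. Each has at most $W_{\rm time}^2$ boundary conditions, and $w\le W_{\rm time}$. This gives $4TW_{\rm time}^3$.

Bisecting the crews produces $J-1$ sets with at least two crews. Every requirement vector lies in $\mathcal D(J)$, because $\mathcal D(|I_1|)\subseteq\mathcal D(J)$ and $(B-X)^+\le B$. Including Problem (1), there are at most $JW_{\rm crew}$ non-atomic subproblems, each with $w\le W_{\rm crew}$. This gives $4JW_{\rm crew}^2$.

*Part (ii).* The depth of one search is at most the sum of the coordinate ranges, which is polynomial. The recursion has logarithmic depth. Depth-first search therefore needs polynomial memory.

If each part takes at most $F\ge1$ nodes, the subproblem takes at most $2w+2wF\le4wF$ nodes. Time bisection has $\lceil\log(T+1)\rceil$ non-atomic levels, which gives the first bound.

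For crew bisection, let $\phi(k)=\ln\binom{G+k}{k}$. At depth $i<\lceil\log J\rceil$, a crew set has at most $\lceil J/2^i\rceil$ members, so its first half has at most $k_i=\lfloor J/2^i\rfloor$. The number of nodes is at most

$$16J^2\,W_{\rm crew}\exp\Big(T\sum_i\phi(k_i)\Big).$$

There are $O(\log(2+J/G))$ indices with $J/2^i>G$, and each contributes at most $\phi(J)$ to the sum.

Let $x=\min\{G,J\}$. The remaining $k_i$ are at most $x,x/2,x/4,\dots$ in turn. For $k\le G$ we have $\phi(k)\le k\ln(2eG/k)$, and this bound increases with $k$. These indices therefore contribute at most

$$\sum_{i\ge0}2^{-i}x\big(\ln(2eG/x)+i\ln2\big)=O\big(x\ln(1+G/x)\big)=O(\phi(J)).$$

The second bound follows, since $T\phi(J)=\ln W_{\rm crew}$ and $W_{\rm crew}\ge J+1$. ∎

## EC.2. Proofs from Section 5

In all constructions, crews start at a common base and no rest falls due within the horizon. Unspecified costs and demands are zero. To reach the stated dimensions, we add fires with no demand and crews with empty jurisdictions.

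### EC.2.1. Proof of Theorem 2(i)

There are $D=2JGT$ disjunctions of the form (2). None is repeated along a path, since each branching cuts off the current relaxed solution. Encode a node by the sequence of values, 0 or 1, imposed on the way to it.

Consider an internal node, whose relaxation is feasible. For each crew and period, at most one assignment is fixed to 1. If $k_{gt}$ distinct demand disjunctions of $(g,t)$ are fixed to 1, every plan of $g$ with positive weight has demand at least $k_{gt}$ in period $t$. The linking constraints then give $\sum_gk_{gt}\le J$.

The sequence thus has length less than $D$ and at most $2JT$ ones. The number of such sequences is at most

$$D\sum_{i\le2JT}\binom Di\le D\,(eG)^{2JT}.$$

Each internal node has two children, and the bound follows. ∎

### EC.2.2. Proof of Theorem 2(ii)

**Parameters.** Let $K=\lfloor G/6\rfloor\ge3$ and $R=\lfloor T/9\rfloor$.

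- If $J<15K$, set $k=1$ and $m=\lfloor J/15\rfloor$.
- Otherwise, set $m=K$ and let $k\ge1$ be the largest integer with $K(6k+9)\le J$. Then $J<K(6k+15)\le21Kk$.

In both cases, $m\le K$, $\ m(6k+9)\le J$ and $mk\ge J/30$.

**Instance.** There are $K$ *sites*. Each site has a left and a right *cluster*. Each cluster has three fires, of types $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$.

For $i=1,2,3$, let $r_i=2k+2i-1$. There are $mr_i$ crews of *class* $i$, and their jurisdiction consists of the fires whose type contains $i$. Travel between the base and a fire takes two periods and is free. Travel between two fires takes one period. It is free within a cluster and costs 1 otherwise.

Round $b\in\{1,\dots,R\}$ runs from time $9b-8$ to time $9b+1$. In round $b$, fires of types $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ are *active* in periods $9b-6$, $9b-4$ and $9b-2$, respectively. Each crew can thus work two active periods per round, which we call its *shifts*.

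An active fire of type $\{i,i'\}$ has two options. It is *served*, with demand $\theta_{ii'}=(r_i+r_{i'})/2$, or it has demand 0 and pays $m$. Two states suffice, recording whether the fire was just served. The three thresholds are $2k+2$, $2k+3$ and $2k+4$. They are distinct and their sum is odd.

Let $C=6Rm(K-m)$.

**Lemma EC.1.** *We have $\mathrm{LP}\ge C$ and $\mathrm{OPT}\ge C+Rm$.*

*Proof.* When type $\{i,i'\}$ is active, only $2m\theta_{ii'}$ crews are eligible. So at most $2m$ of the $2K$ active fires are served, even fractionally. This gives $\mathrm{LP}\ge C$.

We show that an integer solution pays at least $m$ more in each round. This is clear if some active period has fewer than $2m$ served fires. Otherwise, every crew works both shifts, served fires receive exactly their thresholds, and unserved active fires receive nobody. Call a crew a *switcher* if its two shifts are in different clusters.

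Consider a cluster with a served fire, and suppose that no switcher works a shift there. Let $n_i$ be the number of class-$i$ crews that work both shifts there. Then $n_i+n_{i'}\in\{0,\theta_{ii'}\}$ for each type.

- If all three sums are positive, then $2(n_1+n_2+n_3)=6k+9$, which is impossible.
- If one sum is zero, the other two are equal. They are positive because a fire is served, so two thresholds coincide, which is also impossible.

At least $2m$ clusters have a served fire, and a switcher works in two clusters. So there are at least $m$ switchers. A crew has at most three periods between its shifts, while a detour through the base takes four. Each switcher therefore pays at least 1 within the round. ∎

**Team schedules.** A *team* consists of $r_i$ crews of each class $i$, sent to one site for one round. Suppose that at most $k$ of its crews have been *pinned* to a side, left or right.

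In each class, choose an unpinned *swing* crew. Divide the other $r_i-1\ge2k$ crews equally between the two sides, respecting the pins. These crews work both shifts on their side. Each active fire at the site now lacks exactly one crew. We complete the schedule in one of two ways.

- *Fractional schedule, of cost 0.* Each swing crew works both shifts on the left with weight $1/2$, and both on the right with weight $1/2$.
- *Integer schedule, of cost 1.* Swing crew 2 works on the right and swing crew 3 on the left. Swing crew 1 works its first shift on the left and its second on the right.

Both schedules serve all six fires.

We choose routes that use working arcs only during shifts. Classes 2 and 3 travel directly between their two fires. Class 1 fills its three-period gap with a free round trip within its first cluster, followed by the trip to its second fire. All crews are at the base at both ends of each round, so schedules of different rounds can be concatenated.

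**A random path in the tree.** Fix an elementary tree that closes a fraction $\varepsilon$ of the gap. Independently for each round, choose $m$ sites uniformly at random. Then assign the crews to these sites uniformly at random, with one team per site.

The *target plans* serve an active fire exactly when its site has a team in that round. Initially no crew is pinned and no team is *frozen*. We descend from the root as follows.

1. At a demand disjunction, follow the target plans.
2. At a disjunction on $a_{jgt}$, take the value 0 unless $g$ is active in period $t$, lies in the jurisdiction of $j$, and belongs to the site of $j$ in that round.
3. In the remaining case, if the team of $j$ in that round is frozen, follow its integer schedule. If it is not frozen but $j$ is pinned in it, follow the pin.
4. Otherwise, pin $j$ to the side of $g$ and take the value 1. If this is the team's $k$-th pin, freeze the team and fix an integer schedule that respects its pins.

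**Lemma EC.2.** *If the path reaches a leaf with $F$ frozen teams, the relaxation at that leaf has value at most $C+F$.*

*Proof.* Use the target plans, the integer schedules of the frozen teams, and fractional schedules that respect the pins of the other teams. This point satisfies the linking constraints and all branching constraints on the path. Its cost is $C+F$.

It remains to check a cut in some period $t$. If a type is active in period $t$, let $i$ be one of its two classes. Otherwise, take any class $i$. We build two integer solutions.

In the first, every unfrozen team puts swing crew $i$ on the left and its other swing crews on the right. In the second, these sides are reversed. In both, all other crews keep their schedules, and fires have their target demands in period $t$ and zero demand in all other periods.

Both solutions are feasible, and their natural variables of period $t$ average to those of our point. Each branching constraint of period $t$ fixes a quantity in $[0,1]$ to 0 or 1. Since the average satisfies it, both solutions do. By Definition 1, both solutions satisfy the cut, and so does our point. ∎

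By Lemma EC.1, every leaf has value at least $C+\varepsilon Rm$. So the path always ends with $F\ge\varepsilon Rm$.

**Probability of reaching a leaf.** Fix a leaf and one outcome that reaches it. Let $F_b$ be the number of teams of round $b$ that are frozen under this outcome. For each of their $kF_b$ pinned crews, the path contains a constraint $a_{jgt}=1$ in round $b$.

The rules take the value 1 only at a crew's own site. Hence every outcome that reaches this leaf sends these crews to the same sites in round $b$. We bound the probability of that event.

- If $k=1$, the $F_b$ crews go to distinct prescribed sites. By symmetry among the sites, the probability is at most $1/\big(K(K-1)\cdots(K-F_b+1)\big)$. The denominator is at least $(K!)^{F_b/K}\ge(K/e)^{F_b}$.
- If $m=K$, reveal the sites of these crews one at a time. Fewer than $Kk$ crews have been revealed before each step. A class-$i$ crew therefore goes to its prescribed site with conditional probability at most $r_i/(Kr_i-Kk)\le2/K$.

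In both cases, the probability is at most $(e/K)^{kF_b}$. The rounds are independent and $K>e$, so the leaf is reached with probability at most $(e/K)^{\varepsilon kmR}$. The tree therefore has at least

$$(K/e)^{\varepsilon kmR}\ge(K/e)^{\varepsilon JR/30}$$

leaves. Finally, $\log(K/e)=\Theta(\log G)$ for $G\ge18$. ∎

### EC.2.3. Proof of Theorem 3

**Instance.** Form $m$ pairs of fires. Each pair has $r$ crews whose jurisdiction is that pair. All trips take one period. Let $n=\lfloor T/2\rfloor$, and call periods $2,4,\dots,2n$ active. Crews can relocate in odd periods, so each pair's crews can be divided arbitrarily between its two fires in every active period.

A fire uses between 0 and $r$ crews in each active period, and ignores any further crews. With demands $x_1,\dots,x_n$, it pays the running cost $\sum_i(n+1-i)(r-x_i)$.

- The state of the first fire of a pair is the running sum of $x_i$ modulo $r+1$. It pays a terminal penalty of 1 if its final state is zero.
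- The state of the second fire is the running sum of $r-x_i$ modulo $r+1$. It pays a terminal penalty of 1 if its final state is nonzero.

Distinct demands in an active period lead to distinct states, so every vector in $\{0,\dots,r\}^n$ defines a plan. Moving demand to an earlier active period lowers the running cost by at least 1. The plans are therefore deferral-proof.

**Optimal value.** The running costs of a pair total at least $c=rn(n+1)/2$, even fractionally. In an integer solution, they total at least $c+1$ unless the two demands sum to $r$ in every active period. In that case the two final states agree, and exactly one fire pays its penalty. Hence $\mathrm{OPT}=m(c+1)$ and $\mathrm{LP}\ge mc$.

Let

$$\mathcal X=\Big\{x\in\{0,\dots,r\}^n:\sum_ix_i\equiv0\pmod{r+1}\Big\},\qquad|\mathcal X|=M.$$

For each $\mathbf x=(x^1,\dots,x^m)\in\mathcal X^m$, fix an optimal solution in which the first fire of pair $h$ has demands $x^h$ and the second has the complementary demands. In these solutions, every first fire pays its penalty and no second fire does.

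**Exchange.** Take the midpoint of the solutions for $\mathbf x$ and $\tilde{\mathbf x}$. For each pair $h$ with $x^h\ne\tilde x^h$, exchange one differing coordinate between the two plans of the first fire.

The exchange preserves all natural variables, and hence the linking constraints and the running costs. It changes each plan's sum by a nonzero amount of absolute value at most $r$, so neither new plan pays the penalty. We obtain a relaxed solution with the natural variables of the midpoint and with cost

$$mc+|\{h:x^h=\tilde x^h\}|.$$

**Counting leaves.** Let a natural tree have $\ell$ leaves. Some leaf contains the solutions indexed by a set $Y\subseteq\mathcal X^m$ with $|Y|\ge M^m/\ell$.

Draw $\mathbf x$ and $\tilde{\mathbf x}$ independently and uniformly from $Y$, and average the exchanged solutions. The leaf's constraints are linear in the natural variables, so the average satisfies them. The value of the leaf is therefore at most

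$$mc+\sum_{h=1}^m\Pr[x^h=\tilde x^h].$$

If $|Y|\ge2$, this is less than $\mathrm{OPT}$. Closing the whole gap thus requires $\ell\ge M^m$.

Now suppose the tree closes a fraction $\varepsilon$ of the gap. Let $p_h$ be the probability of the most likely value of $x^h$. Since $\Pr[x^h=\tilde x^h]\le p_h$, we have $\sum_hp_h\ge\varepsilon m$.

Conditioning on whether $x^h$ takes its most likely value shows that its entropy is at most $1+(1-p_h)\log M$. By subadditivity of entropy,

$$m\log M-\log\ell\le\log|Y|\le m+(1-\varepsilon)m\log M .$$

This gives $\ell\ge(M^\varepsilon/2)^m$.

It remains to estimate $M^m$. We have $n-1\ge T/5$. If $m=\lfloor G/2\rfloor$, then $m\ge G/3$ and $r+1\ge\max\{2,2J/G\}\ge1+J/G$. If $m=J$, then $M^m=2^{J(n-1)}$, while $(1+J/G)^G\le e^J$. In both cases, $M^m=(1+J/G)^{\Omega(GT)}$. ∎

### EC.2.4. Proof of Theorem 4

We use the following result (Johnson and Szegedy 1999, Impagliazzo et al. 2001): under ETH, the minimum size of a vertex cover in a graph with $v$ vertices and maximum degree 3 cannot be computed in time $2^{o(v)}$.

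Take such a graph, with edge set $E$ and no isolated vertex. Choose $\nu=O(v)$ with $\kappa\ge400v$. We build in polynomial time an instance with the corresponding dimensions whose optimal value is the minimum size of a vertex cover. This proves the theorem.

Let $m=\lceil2v/G\rceil$. Since $400v\le GT$, we have $m\le1+T/200$. Color the graph greedily with four colors, and cut each color class into groups of at most $m$ vertices. This needs at most $v/m+4\le G$ groups. Give each group its own fire, called the *host* of its vertices. Adjacent vertices then have different hosts.

Every crew used below has all hosts in its jurisdiction. We *forbid* a working arc by giving it cost $v+1$. Doing nothing will cost $v$, so no optimal solution uses a forbidden arc.

**Case 1: $G\log S\ge J$.** Here $400v\le2G\log S$, so $m\le\lceil(\log S)/100\rceil\le\log S$. All trips take one period.

We assign to each edge its own pair (crew, even period), so that edges sharing a host receive different periods. A greedy assignment works. For any edge, at most $6m-2$ periods are excluded by edges that share a host with it. At most $|E|/J\le3T/800$ periods have no crew left. For $T\ge10$, these two numbers sum to at most

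$$4+27T/800<\lfloor T/2\rfloor.$$

In an even period, a crew may work only at the two hosts of the edge assigned to it in that period, if there is one. Its other working arcs in even periods are forbidden.

The state of a fire is the set of its *marked* vertices, initially empty. This requires at most $2^m\le S$ states. A vertex becomes marked if its host has no crew in the period of one of its edges. The terminal cost is the number of marked vertices.

In the period of an edge, only that edge's crew may work at either of its hosts, and it can be at only one of them. So the marked vertices form a vertex cover.

Conversely, take a vertex cover. Send each edge's crew to the host of the endpoint outside the cover, if there is one, and to the base otherwise. The odd periods allow the necessary travel. Only vertices of the cover become marked.

**Case 2: $J>G\log S$.** Here $400v\le2J$, so $|E|\le J$ and each edge can have its own crew. All trips take $H=\lfloor T/3\rfloor\ge m$ periods.

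Give each vertex $w$ a period $t_w\in\{H+1,\dots,2H\}$, with distinct periods for vertices that share a host. The *slot* of $w$ is its host in period $t_w$. The host pays 1 unless $\deg(w)$ crews work in that slot. As in Section EC.2.2, two states suffice. The crew of an edge may work only in the slots of its two endpoints, and its other working arcs are forbidden.

A crew can reach either slot from the base and return by time $3H+1\le T+1$. It cannot work both, because after one slot it reaches another fire no earlier than time $2H+2$. So the vertices whose slots incur the penalty form a vertex cover.

Conversely, take a vertex cover, and send each crew to the slot of its endpoint outside the cover, if there is one. Then only vertices of the cover incur the penalty.

In both cases, the optimal value equals the minimum size of a vertex cover. ∎
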